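\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{\normalfont A Two-Batch Proof of the Sharp Confidence Width\\ for Online Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{hu2026tight} on online
confidence intervals in a reproducing kernel Hilbert space. The theorem states
that, for a linear kernel plus a periodic Sobolev kernel, the minimax width
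after $n$ adaptively chosen observations is
\[
\rho_n^*(\delta)\asymp B+\frac R\lambda\sqrt{\gamma_n+\log\frac1\delta}.
\]
Here $B$ bounds the norm of the unknown function, $R$ is the noise level,
$\lambda$ is the regularization parameter, and the maximal information gain
$\gamma_n$ is polynomial in $n$. The original proof analyzes a feedback rule
that reacts to every observation. We adapt only once: we sample a grid, record
the signs of about $\gamma_n$ sine coefficients of the data, and sample the
grid again with these signs placed in the linear coordinate. The leading term
of the error at a prespecified point is then an explicit sum of independent
variables with positive means, and Chebyshev's inequality finishes the proof.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Optimistic algorithms for kernelized bandits, beginning with GP-UCB
\citep{srinivas2010gaussian}, need confidence intervals that stay valid when
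the sampling points depend on earlier responses. Suppose that a function $f$
of norm at most $B$ in a reproducing kernel Hilbert space (RKHS) is observed
$n$ times under $R$-sub-Gaussian noise. The usual interval is
$\mu_n(x)\pm\rho\,\sigma_n(x)$, where $\mu_n$ and $\sigma_n$ come from Gaussian
process (GP) regression with regularization parameter $\lambda$.
Self-normalized concentration guarantees coverage $1-\delta$ for
\[
\rho=B+\frac R\lambda\sqrt{\gamma_n+2\log\frac1\delta},
\]
where $\gamma_n$ is the maximal information gain.

\citet{vakili2021open} asked whether the term $\sqrt{\gamma_n}$ is needed.
\citet{hu2026tight} recently proved that it is, for a fixed kernel on a planar
domain whose information gain grows polynomially. Their design feeds all past
residuals through the Cholesky factor of a regularized kernel matrix and clips
the result to the domain. Its analysis uses an exponential martingale, the
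Laurent--Massart inequality, a union bound for the clipping, and a comparison
of sequential and leave-one-out posterior variances over twenty passes through
a grid. This suggests a question about the source of the effect.

\begin{center}
\emph{Does the lower bound need continual feedback, or is one adaptive
decision enough?}
\end{center}

One decision is enough, and it removes all of the steps just listed. We keep
the kernel $aa'+\chi(b-b')$, the objective function, the Gaussian noise and
the test point of \citet{hu2026tight}, and we change the design. The periodic
coordinate $b$ runs twice through a grid, so each sine coefficient of the
periodic component is measured twice. The regression attributes part of any
discrepancy between the two measurements to the linear coordinate $a$. After
the first pass we know the likely sign of each discrepancy, and we choose $a$
in the second pass so that they tend to push the fitted slope the same way.
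There are $p\asymp\gamma_n$ usable frequencies, each contributing on average a
multiple of $R/(\lambda\sqrt p)$. Their total is of order
$(R/\lambda)\sqrt{\gamma_n}$.

The frequencies decouple exactly, so the calculation is two-dimensional.
Moreover, sines vanish at the test point, which eliminates a cross term. The
resulting design never leaves the domain and does not depend on $B$ or $R$. It
gives the lower bound for every smoothness $s>1/2$, all $B,R,\lambda>0$ and
every $n\ge n_0(s,\lambda)$, with constants depending only on $s$
(Theorem~\ref{thm:lower}). The minimax characterization follows
(Corollary~\ref{cor:minimax}).

\paragraph{Notation:}
Let $[n]=\{1,\ldots,n\}$, and let $e_1$ be the first standard basis vector of
$\RR^n$. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$,
$\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_F$. We put $\sgn(t)=1$ for $t\ge0$
and $\sgn(t)=-1$ otherwise. Constants implicit in $\asymp$ depend only on $s$.

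\section{Literature Review}
\label{sec:related-work}

\paragraph{Online confidence bounds and information gain.}
The upper bound comes from the self-normalized inequality of
\citet{abbasi2011improved} and its kernel versions
\citep{abbasi2013thesis,chowdhury2017kernelized,durand2018streaming}.
Like \citet{hu2026tight}, we quote it. Sharp rates of $\gamma_n$ for broad
classes of kernels are due to \citet{janz2026maximum}. The periodic case needed
here is elementary, and we prove it directly.

\paragraph{Bias from adaptive sampling.}
In $d$-dimensional linear regression, a sequential design can inflate the
normalized error in a fixed direction by $\sqrt d$. This appears in
\citet[Exercise~20.2]{lattimore2020bandit}, where the suggested design first
samples every coordinate and then resamples according to what was seen.
Aligning a vector with the signs of many noise coordinates is also a standard
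example of overfitting in adaptive data analysis \citep{dwork2015preserving}.
Our two-batch rule draws on both ideas. Lower bounds over all estimators in
finite dimension are given by \citet{khamaru2021near}; see also
\citet{lin2023statistical}.

\paragraph{The open problem and its solution.}
\citet{lattimore2023lower} answered the continuous-time form of the question
of \citet{vakili2021open}. Building on that construction,
\citet{hu2026tight} settled the discrete-time form in the worst case over
kernels. The idea of steering an extra linear coordinate with past noise comes
from these works. From \citet{hu2026tight} we also take the use of a repeated
equispaced grid, the error identity in Lemma~\ref{lem:error}, the series bound
in Lemma~\ref{lem:gain}, and the offline instance behind the
$\log(1/\delta)$ term. We reprove what we use. Our contribution is the
two-batch design on sine frequencies and its analysis, which replace the main
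part of their argument.

\section{Preliminaries}
\label{sec:setup}

This section fixes the model and recalls the known upper bound.

\paragraph{Observation model and online designs.}
Let $k$ be a continuous positive semidefinite kernel on a compact set
$\mathcal X\subset\RR^d$, with RKHS $\mathcal H_k$. The data are
$y_i=f(x_i)+\epsilon_i$ for $i\in[n]$. An \emph{instance} consists of a
function $f$ and a joint law of the points $x_i\in\mathcal X$ and the noise,
subject to three conditions.
\begin{enumerate}
\item[(i)] The function satisfies $\|f\|_{\mathcal H_k}\le B$.
\item[(ii)] The $\epsilon_i$ are i.i.d., with
$\EE e^{t\epsilon_i}\le e^{t^2R^2/2}$ for all $t\in\RR$.
\item[(iii)] The design is \emph{online}: each $\epsilon_i$ is independent of
$(x_1,\ldots,x_i,\epsilon_1,\ldots,\epsilon_{i-1})$.
\end{enumerate}
Given (ii), condition (iii) holds whenever each $x_i$ is a measurable function
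of $y_1,\ldots,y_{i-1}$. We collect the responses and the noise in vectors
$y,\epsilon\in\RR^n$.

\paragraph{Surrogate GP model.}
Fix $\lambda>0$. With $K_n=[k(x_i,x_j)]_{i,j\in[n]}$,
$k_n(x)=(k(x,x_i))_{i\in[n]}$ and $z_n(x)=(\lambda^2I_n+K_n)^{-1}k_n(x)$, the
posterior mean and variance are
\begin{equation}
\mu_n(x)=z_n(x)^\top y,\qquad
\sigma_n^2(x)=k(x,x)-z_n(x)^\top k_n(x).
\label{eq:posterior}
\end{equation}
Clearly $\sigma_n^2(x)\le k(x,x)$. The variance also equals
$\|k(\cdot,x)-\sum_iz_n(x)_i\,k(\cdot,x_i)\|_{\mathcal H_k}^2
+\lambda^2\|z_n(x)\|_2^2$, so it is positive when $k(x,x)>0$. The maximal
information gain is
\[
\gamma_n:=\sup_{x_1,\ldots,x_n\in\mathcal X}\log\det(I_n+\lambda^{-2}K_n).
\]

\paragraph{The minimax width and the existing bound.}
A number $\rho\ge0$ is a \emph{valid width} at level $\delta$ for an instance
if
\[
\PP\bigl(|f(x)-\mu_n(x)|\le\rho\,\sigma_n(x)\text{ for all }x\in\mathcal X\bigr)
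\ge1-\delta.
\]
The \emph{minimax confidence width} $\rho_n^*(\delta)$ is the infimum of the
widths that are valid at level $\delta$ for every instance.

\begin{theorem}[\citealp{abbasi2013thesis,durand2018streaming}]
\label{thm:upper}
For every kernel as above, every $n\ge1$, all $B,R,\lambda>0$ and every
$\delta\in(0,1)$,
\[
\rho_n^*(\delta)\le B+\frac R\lambda\sqrt{\gamma_n+2\log\frac1\delta}.
\]
\end{theorem}

\section{The Sharp Confidence Width from Two Batches}
\label{sec:thms}

We recall the kernel of \citet{hu2026tight}, define the new design, and then
state the results. The proofs are in Appendices~\ref{app:lower}
and~\ref{app:minimax}.

\paragraph{The hard kernel.}
For $s>1/2$, let $\alpha_l:=l^{-2s}/\zeta(2s)$, where
$\zeta(2s)=\sum_{l\ge1}l^{-2s}$, so that the $\alpha_l$ sum to one. On
$\mathcal X:=[-1,1]\times[0,2\pi]$, put
\begin{equation}
k\bigl((a,b),(a',b')\bigr):=aa'+\chi(b-b'),\qquad
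\chi(b):=\sum_{l\ge1}\alpha_l\cos(lb).
\label{eq:kernel}
\end{equation}
The series converges uniformly, so $k$ is continuous. It is positive
semidefinite because it has the features $a$, $\sqrt{\alpha_l}\cos(lb)$ and
$\sqrt{\alpha_l}\sin(lb)$, $l\ge1$. The objective function is
$f_B(a,b):=-Ba$, the noise is i.i.d.\ $\mathcal N(0,R^2)$, and the test point
is $x_0:=(1,0)$.

\paragraph{Data generation.}
Define the batch size and the number of frequencies by
\begin{equation}
m:=\Bigl\lfloor\frac n2\Bigr\rfloor,\qquad
p:=\Bigl\lfloor\Bigl(\frac{m}{2\zeta(2s)\lambda^2}\Bigr)^{1/(2s)}\Bigr\rfloor.
\label{eq:p}
\end{equation}
Thus $m\alpha_l\ge2\lambda^2$ for $l\in[p]$, and summing over $l$ gives
\begin{equation}
2\lambda^2p\le m.
\label{eq:budget}
\end{equation}
As $n\to\infty$, we have $p\to\infty$ and, because $s>1/2$, also $p/m\to0$.
Choose $n_0=n_0(s,\lambda)$ so that $704\le p<m/2$ for all $n\ge n_0$. By
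\eqref{eq:budget}, $n_0\ge\lambda^2$.

Let $n\ge n_0$ and $b_i:=2\pi(i-1)/m\bmod2\pi$ for $i\in[n]$. This sequence
runs twice through an $m$-point grid, with one more visit to $0$ if $n$ is
odd. For $l\in[p]$, define the sine vectors $u_l,v_l\in\RR^n$ of the two
batches by
\begin{equation}
(u_l)_i:=\sqrt{2/m}\,\sin(lb_i)\,\one\{i\le m\},\qquad
(v_l)_i:=\sqrt{2/m}\,\sin(lb_i)\,\one\{i>m\}.
\label{eq:sines}
\end{equation}
The design is $x_i:=(a_i,b_i)$, where the vector $a=(a_1,\ldots,a_n)^\top$ is
\begin{equation}
a:=-\frac{\lambda}{\sqrt p}\sum_{l=1}^p\sgn(u_l^\top y)\,v_l.
\label{eq:design}
\end{equation}
For $i\le m$ this says $a_i=0$, and the remaining $a_i$ depend only on
$y_1,\ldots,y_m$. The design is therefore online. It stays in $\mathcal X$
because $|a_i|\le\lambda\sqrt{2p/m}\le1$ by \eqref{eq:budget}. Finally,
$f_B=B\,k(\cdot,(0,0))-B\,k(\cdot,(1,0))$ has squared norm $B^2(1-2+2)=B^2$.
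We have thus defined an instance.

\begin{theorem}[Lower bound with two batches]
\label{thm:lower}
Let $s>1/2$, $B,R,\lambda>0$ and $n\ge n_0(s,\lambda)$. The kernel
\eqref{eq:kernel} has $\gamma_n\asymp p\asymp(n/\lambda^2)^{1/(2s)}$. In the
instance above, with probability at least $1-320/p\ge6/11$,
\begin{equation}
\frac{|f_B(x_0)-\mu_n(x_0)|}{\sigma_n(x_0)}
\ge c_s\Bigl[B+\frac R\lambda\Bigl(\frac n{\lambda^2}\Bigr)^{\frac1{4s}}\Bigr]
\ge c_s'\Bigl(B+\frac R\lambda\sqrt{\gamma_n}\Bigr),
\label{eq:main}
\end{equation}
where $c_s,c_s'>0$ depend only on $s$. In particular, any width that is valid
for this instance at a level $\delta\le1/2$ is at least
$c_s'(B+(R/\lambda)\sqrt{\gamma_n})$.
\end{theorem}

An offline instance supplies the dependence on $\delta$, and
Theorem~\ref{thm:upper} supplies the matching upper bound.

\begin{corollary}[Minimax confidence width]
\label{cor:minimax}
For the kernel \eqref{eq:kernel} with $s>1/2$, all $B,R,\lambda>0$, all
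$n\ge n_0(s,\lambda)$ and all $\delta\in(0,1/2]$,
\[
\rho_n^*(\delta)\asymp B+\frac R\lambda\sqrt{\gamma_n+\log\frac1\delta}.
\]
\end{corollary}

These are the main results of \citet{hu2026tight}, with \eqref{eq:design} in
place of their design and with the corollary stated for $\delta\le1/2$ rather
than $\delta\le1/4$. For completeness, Appendix~\ref{app:original} derives
\eqref{eq:main} for their design as well. Neither Theorem~\ref{thm:lower} nor
Corollary~\ref{cor:minimax} uses that appendix.

\section{Discussion}
\label{sec:discussion}

For the kernel \eqref{eq:kernel}, a single adaptive decision already costs as
much as unrestricted adaptivity, up to constants. Limiting the number of
batches therefore does not by itself remove the $\sqrt{\gamma_n}$ term if the
posterior pools the data from all batches.

The scope is that of the original theorem. It concerns intervals built from
$\mu_n$ and $\sigma_n$, and the kernel has an additive linear component. We
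make no claim about other estimators, about a Mat\'ern or squared exponential
kernel alone, or about the designs generated by GP-UCB. The two-batch argument
gains a constant for each eigenvalue above $\lambda^2$, and this count matches
$\gamma_n$ because the weights $\alpha_l$ decay polynomially. Under
exponential decay the count is smaller than $\gamma_n$ by a logarithmic
factor. It would be interesting to know how many batches are needed in that
case.

\appendix

\section{Proof of the Lower Bound}
\label{app:lower}

Let $n\ge n_0$, and define the deterministic objects
\[
K^\circ:=[\chi(b_i-b_j)]_{i,j\in[n]},\qquad
G:=(\lambda^2I_n+K^\circ)^{-1},\qquad
h:=(\chi(b_i))_{i\in[n]}.
\]
Since $b_1=0$, we have $h=K^\circ e_1$.

\subsection{The error at the test point}

\begin{lemma}
\label{lem:error}
Put $\Gamma:=a^\top G\epsilon$, $Q:=a^\top Ga$, $\theta:=h^\top Ga$ and
$\psi:=h^\top G\epsilon$. However the first coordinates $a\in[-1,1]^n$ are
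chosen,
\[
\mu_n(x_0)-f_B(x_0)=\frac{1-\theta}{1+Q}\,(B+\Gamma)+\psi,
\qquad
\EE\psi^2\le\frac{R^2}{4\lambda^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $\eta:=(1-\theta)/(1+Q)$ and $z:=G(h+\eta a)$. Then
$a^\top z=\theta+\eta Q=1-\eta$, so
\[
(\lambda^2I_n+K_n)z=(G^{-1}+aa^\top)z=h+a=k_n(x_0).
\]
Hence $\mu_n(x_0)=z^\top(\epsilon-Ba)=\psi+\eta\Gamma-B(1-\eta)$, and the
identity follows from $f_B(x_0)=-B$. For the second claim, apply
$t^2/(\lambda^2+t)^2\le t/(4\lambda^2)$ to the eigenvalues of $K^\circ$. This
gives $\|Gh\|_2^2=\|GK^\circ e_1\|_2^2\le K^\circ_{11}/(4\lambda^2)
=1/(4\lambda^2)$.
\end{proof}

\subsection{Sine vectors and information gain}

\begin{lemma}
\label{lem:sines}
The vectors $u_1,\ldots,u_p,v_1,\ldots,v_p$ are orthonormal. For each
$l\in[p]$, there are $\omega_l\ge\lambda^2$ and $\tau_l\in[1/3,1/2]$ such that
\[
K^\circ u_l=K^\circ v_l=\omega_l(u_l+v_l),\qquad
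\lambda^2Gv_l=(1-\tau_l)v_l-\tau_lu_l.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sines}]
Rounds after $2m$ have $b_i=0$, where all the sines vanish. Every sum to be
computed is therefore a sum over the grid $\beta\in\{b_1,\ldots,b_m\}$, which
is a subgroup of $\RR/2\pi\mathbb Z$. For an integer $r$, the sum
$\sum_\beta\cos(r\beta)$ is $m$ if $m$ divides $r$ and zero otherwise. Since
$2p<m$, orthonormality follows from
$2\sin(l\beta)\sin(l'\beta)=\cos((l-l')\beta)-\cos((l+l')\beta)$.

For a grid point $b$, we shift $\beta$ by $b$ and use that $\chi$ is even to
get
\[
\sum_\beta\chi(\beta-b)\sin(l\beta)
=\sum_\beta\chi(\beta)\sin(lb+l\beta)=\omega_l\sin(lb),
\qquad\omega_l:=\sum_\beta\chi(\beta)\cos(l\beta).
\]
This is the first identity. Expanding $\chi$ gives
\[
\omega_l=\sum_{r\ge1}\frac{\alpha_r}2\sum_\beta
\bigl[\cos((r-l)\beta)+\cos((r+l)\beta)\bigr]
\ge\frac{m\alpha_l}2\ge\lambda^2,
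\]
because every inner sum is nonnegative and the one with $r=l$ equals $m$.

Finally, let $\tau_l:=\omega_l/(\lambda^2+2\omega_l)\in[1/3,1/2]$. The first
identity gives
$(\lambda^2I_n+K^\circ)\bigl(v_l-\tau_l(u_l+v_l)\bigr)=\lambda^2v_l$, which
proves the second.
\end{proof}

\begin{lemma}
\label{lem:gain}
We have $\gamma_n\asymp p\asymp(n/\lambda^2)^{1/(2s)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
The second comparison follows from \eqref{eq:p} and $p\ge1$. The points
$(0,b_i)$ have kernel matrix $K^\circ$, which has the $p$ orthogonal
eigenvectors $u_l+v_l$ with eigenvalues $2\omega_l\ge2\lambda^2$. Hence
$\gamma_n\ge p\log3$.

For arbitrary points, the features of $k$ express $K_n$ as a convergent sum of
matrices $ww^\top$. One has $\|w\|_2^2\le n$, and for each $l\ge1$ two have
$\|w\|_2^2\le nl^{-2s}$. We add them to $\lambda^2I_n$ one at a time. For
$A\succeq\lambda^2I_n$, we have
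$\det(A+ww^\top)/\det A=1+w^\top A^{-1}w\le1+\|w\|_2^2/\lambda^2$. Therefore
\[
\gamma_n\le3\sum_{l\ge1}\log\Bigl(1+\frac n{\lambda^2l^{2s}}\Bigr)
\le3\Bigl(\frac n{\lambda^2}\Bigr)^{1/(2s)}\int_0^\infty\log(1+t^{-2s})\,dt,
\]
and the integral is finite because $2s>1$.
\end{proof}

\subsection{Proof of the lower-bound theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We evaluate the terms of Lemma~\ref{lem:error} for the design
\eqref{eq:design}. Orthonormality gives $\|a\|_2=\lambda$, so $0\le Q\le1$. By
Lemma~\ref{lem:sines}, $K^\circ Ga$ is a linear combination of the $u_l$ and
$v_l$, all of which have first coordinate zero. Thus
$\theta=e_1^\top K^\circ Ga=0$.

The $2p$ variables $g_l:=u_l^\top\epsilon/R$ and $g_l':=v_l^\top\epsilon/R$
are independent standard Gaussians. In the first batch $y_i=\epsilon_i$, so
$\sgn(u_l^\top y)=\sgn(g_l)$. The formula for $Gv_l$ now yields
\[
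\Gamma=\frac R{\lambda\sqrt p}\sum_{l=1}^p
\Bigl[\tau_l|g_l|-(1-\tau_l)\sgn(g_l)\,g_l'\Bigr].
\]
The summands are independent. Each has mean $\tau_l\sqrt{2/\pi}\ge1/4$ and
second moment $\tau_l^2+(1-\tau_l)^2\le1$. Writing $\Delta:=R\sqrt p/\lambda$,
we obtain
\[
\EE\Gamma\ge\frac\Delta4,\qquad
\Var(\Gamma)\le\frac{\Delta^2}p,\qquad
\EE\psi^2\le\frac{\Delta^2}{4p}.
\]
Chebyshev's inequality gives $\PP(\Gamma<\Delta/8)\le64/p$ and
$\PP(|\psi|>\Delta/32)\le256/p$. Outside these two events,
\[
\mu_n(x_0)-f_B(x_0)\ge\frac12\Bigl(B+\frac\Delta8\Bigr)-\frac\Delta{32}
\ge\frac1{32}\Bigl(B+\frac R\lambda\sqrt p\Bigr).
\]
Since $0<\sigma_n^2(x_0)\le k(x_0,x_0)=2$, Lemma~\ref{lem:gain} turns this
into \eqref{eq:main}. The probability is at least $1-320/p$, which is at least
$6/11$ because $p\ge704$. A width smaller than the right side of
\eqref{eq:main} thus fails at $x_0$ with probability greater than $1/2$.
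\end{proof}

\section{Proof of the Minimax Characterization}
\label{app:minimax}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let
$\rho$ be valid at level $\delta\le1/2$ for every instance.
Theorem~\ref{thm:lower} gives $\rho\ge c_s'(B+(R/\lambda)\sqrt{\gamma_n})$.

Now take $f=0$, noise $\mathcal N(0,R^2)$, and $x_i=x:=(0,0)$ for all $i$. All
entries of $K_n$ and $k_n(x)$ equal one, so \eqref{eq:posterior} gives
$\mu_n(x)=\sum_i\epsilon_i/(\lambda^2+n)$ and
$\sigma_n^2(x)=\lambda^2/(\lambda^2+n)$. Since $n\ge\lambda^2$, the ratio
$\mu_n(x)/\sigma_n(x)$ is a centered Gaussian with variance at least
$R^2/(2\lambda^2)$. For $g\sim\mathcal N(0,1)$ and $t\ge0$,
\[
\PP(|g|>t)=\sqrt{\frac2\pi}\int_0^\infty e^{-(t+w)^2/2}\,dw
\ge\sqrt{\frac2\pi}\int_0^\infty e^{-t^2-w^2}\,dw=\frac{e^{-t^2}}{\sqrt2}.
\]
Validity therefore requires
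$\exp(-2\lambda^2\rho^2/R^2)\le\sqrt2\,\delta\le\sqrt\delta$, so
$\rho\ge(R/(2\lambda))\sqrt{\log(1/\delta)}$. Adding the two lower bounds on
$\rho$ and using subadditivity of the square root completes the proof.
\end{proof}

\section{The Feedback Design of Hu and Simchi-Levi}
\label{app:original}

The proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax} are now
complete. Because \citet{hu2026tight} state their lower bound for one
particular design, we show that Lemma~\ref{lem:sines} covers that design too.
The matrices $H$ and $M$ below, and the variance bounds for $\theta$ and
$a_i$, follow their paper. The sine vectors replace their posterior-variance
estimates, and a second-moment bound replaces their martingale argument.

In their design, $b_i$ runs twenty times through the grid $2\pi j/q$,
$j=0,\ldots,q-1$, where $q:=\lfloor n/20\rfloor$, and $b_i=0$ for $i>20q$.
Define $K^\circ$, $G$ and $h$ from this sequence. Write $G^{-1}=LDL^\top$ with
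$L$ unit lower triangular and $D$ diagonal, and put
\[
E_n:=\tr(G)-\tr(D^{-1}),\qquad\xi:=\epsilon/R,\qquad
a:=E_n^{-1/2}(I_n-L)\xi.
\]
The point $x_i$ is $(a_i,b_i)$ with $a_i$ clipped to $[-1,1]$.

\begin{proposition}
\label{prop:original}
After enlarging $n_0(s,\lambda)$ and decreasing $c_s$ and $c_s'$, inequality
\eqref{eq:main} also holds for this design with probability at least $6/11$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:original}]
Take $m:=10q$ and define $p$, $u_l$, $v_l$ and $\Delta$ from $m$ as before.
For large $n$ we have $p\asymp(n/\lambda^2)^{1/(2s)}$ and $2p<q$.
Lemma~\ref{lem:sines} then holds with the same proof, each sum over a batch
being ten times a sum over the $q$-point grid.

The lower triangular matrix $H:=D^{-1/2}L^{-1}$ satisfies $H^\top H=G$. Hence
$H$ and its diagonal part $D^{-1/2}$ have operator norm at most $1/\lambda$.
Its strictly lower triangular part $M:=H-D^{-1/2}=H(I_n-L)$ satisfies
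$\|M\|_{\mathrm{op}}\le2/\lambda$ and $\|M\|_F^2=\tr(M^\top H)=E_n$. The
vectors $D^{-1/2}u_l$ and $Hv_l$ have disjoint supports, so
\[
\frac1{3\lambda^2}\le|u_l^\top Gv_l|=|(Mu_l)^\top Hv_l|
\le\frac{\|Mu_l\|_2}\lambda,
\qquad\text{whence}\qquad
E_n\ge\sum_{l=1}^p\|Mu_l\|_2^2\ge\frac p{9\lambda^2}.
\]

Define $\Gamma$, $Q$ and $\theta$ from the unclipped vector $a$. We use
$Ha=M\xi/\sqrt{E_n}$, the Gaussian moment bound
$\Var(\xi^\top A\xi)\le2\|A\|_F^2$ with $A=M^\top H$, and
$\|Hh\|_2^2=e_1^\top K^\circ GK^\circ e_1\le1$. These give
\[
\EE Q=1,\qquad
\EE\Gamma=R\sqrt{E_n}\ge\frac\Delta3,\qquad
\Var(\Gamma)\le\frac{2\Delta^2}p,\qquad
\EE\theta^2\le\frac4{\lambda^2E_n}\le\frac{36}p.
\]
Also $\lambda^2+1=\sum_{j\le i}L_{ij}^2D_{jj}
\ge\lambda^2(1+\sum_{j<i}L_{ij}^2)$. So each $a_i$ is a centered Gaussian with
variance at most $1/(\lambda^2E_n)\le9/p$, and clipping occurs with
probability at most $2ne^{-p/18}$.

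By the inequalities of Markov and Chebyshev, with probability at least
$2/3-O(1/p)-2ne^{-p/18}$ there is no clipping and
\[
Q\le3,\qquad|\theta|\le\tfrac12,\qquad\Gamma\ge\Delta/4,\qquad
|\psi|\le\Delta/64.
\]
The constant in $O(1/p)$ is absolute, so this probability exceeds $6/11$ once
$n$ is large in terms of $s$ and $\lambda$. On this event,
Lemma~\ref{lem:error} gives $\mu_n(x_0)-f_B(x_0)\ge(B+\Delta)/64$. We conclude
as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
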